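# Directional Convergence Near Sparse Saddle Points of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies gradient flow near sparse saddle points, where some hidden neurons have zero weights and the remaining weights locally minimize the loss of the narrower network. Kumar and Haupt (2025c) proved that the small weights converge in direction near such points, assuming a smooth activation and a bound on a Łojasiewicz exponent. We remove both assumptions. The main theorem covers ReLU and Leaky ReLU networks of any depth, on any data, including saddle points where the loss is not differentiable. At these points the active weights can slide along kinks of the loss, and the limiting direction is governed by Lagrange multipliers. We compute the resulting correlation function for two classes of saddle points, and show by an example that the smooth formula can predict the wrong direction. We then follow the flow until it escapes, with conditions under which the alignment persists and the sparsity pattern survives the escape.

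## 1. Introduction

Neural networks trained from small initialization often learn in stages. The weights linger near a saddle point of the loss, leave it quickly, and approach another one (Jacot et al., 2021). At these saddle points only some neurons are active, and the others have negligible weights. What is learned next depends on how the small weights orient themselves during the plateau.

The best understood saddle point is the origin. Near it, the weights of a homogeneous network align with a Karush–Kuhn–Tucker (KKT) point of the neural correlation function (NCF) on the unit sphere (Maennel et al., 2018; Kumar and Haupt, 2024, 2025a). The ensuing escape has been studied by Kumar and Haupt (2025b), Bantzis et al. (2025), and Rawal and DeWeese (2026).

Results on later saddle points of nonlinear networks mostly concern two layers. Kumar and Haupt (2024) treat two-homogeneous networks whose output separates into an active and a dormant part. Wu et al. (2025) classify the stationary points of shallow ReLU networks, and Boursier et al. (2022) and Town et al. (2026) analyze orthogonal inputs. Kunin et al. (2025) and Zhang et al. (2025) give broader, partly heuristic accounts of the successive stages.

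The closest work is Kumar and Haupt (2025c), whose main theorem gives directional convergence near sparse saddle points of deep networks. For the activation $\max(x,\alpha x)^p$, its smoothness hypothesis is verified when $\alpha=1$ or $p\ge4$. It also restricts the Łojasiewicz exponent of the loss. That paper lists both the exponent condition and deep ReLU networks as open problems.

### 1.1 Our Contributions

We prove directional convergence for every $p\in\mathbb N$ and every $\alpha$, assuming only that the active weights form a local minimum.

The main result, Theorem 3, treats $p=1$. The difficulty is that local minima of ReLU networks can place training samples exactly on kinks (Laurent and von Brecht, 2018). In a deep network, dormant weights of size $\delta$ shift these kinks by order $\delta^2$. The active weights follow, and this changes the loss by as much as the dormant neurons do. The active weights therefore cannot be treated as frozen, even though they barely move.

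Theorem 5 computes the correct NCF in two cases, one of which is the setting of the ReLU experiment of Kumar and Haupt (2025c). Theorem 6 removes the exponent condition for smooth networks. Proposition 7 shows that the correction is necessary: the small weights can grow along a direction that *increases* the loss when the active weights are frozen. Finally, Theorem 8 extends the analysis from distance $O(\delta)$ to a fixed distance from the saddle point.

Several ideas are borrowed. Sliding motion is due to Filippov (1988), and the use of multipliers to measure sensitivity is standard (Bonnans and Shapiro, 2000). Yun et al. (2019) use the slopes at boundary samples to test optimality in shallow networks. Expanding each smooth piece separately is a familiar device; see, for example, Gebken (2024). Our length estimate uses a corrected ratio of loss to squared distance, following Kurdyka et al. (2000); see also Ji and Telgarsky (2020).

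### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The letter $K$ denotes constants that may change from line to line. They never depend on the initialization scale $\delta$. Differential equations and inequalities hold for almost every time.

## 2. Background

**Feed-forward networks.** Let $\sigma(x)=\max(x,\alpha x)^p$, with $p\in\mathbb N$ and $\alpha\in\mathbb R$. For depth $D\ge2$ and data $(x_i,y_i)_{i\in[n]}$, set
$$\mathcal H(x;w)=W_D\sigma(W_{D-1}\cdots\sigma(W_1x)),\qquad \mathcal L(w)=\tfrac12\|\mathcal H(X;w)-y\|^2 .$$

**Sparse saddle points.** Declare each hidden neuron *active* or *dormant*, and list the active ones first. Then
$$W_l=\begin{bmatrix}N_l&B_l\\A_l&C_l\end{bmatrix},$$
where $W_1$ has only the first block column and $W_D$ only the first block row. Let $w_n$ collect the blocks $N_l$ and let $w_z$ collect the rest. We fix $\bar w=(\bar w_n,0)$.

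**Assumption 1.** The point $\bar w_n$ is a local minimum of $\widetilde{\mathcal L}(w_n)=\mathcal L(w_n,0)$.

The minimum may be degenerate or non-differentiable. The residual, active preactivations and active features at $\bar w$ are
$$\bar y=y-\mathcal H(X;\bar w),\qquad g_{0,i}=x_i,\qquad h_{l,i}=\bar N_lg_{l-1,i},\qquad g_{l,i}=\sigma(h_{l,i}).$$
Sample $i$ lies on the *kink* of active neuron $j$ in hidden layer $l$ if $h_{l,i}[j]=0$. For a value $u$ of the dormant weights, put
$$\phi_{l,i}(u)=B_l\,\sigma(A_{l-1}g_{l-2,i}),\qquad 2\le l\le D.$$

Fix a unit vector $z$. A *$\delta$-trajectory* is a gradient flow trajectory with $\|w_n(0)-\bar w_n\|\le\delta$ and $w_z(0)=\delta z$.

### 2.1 Directional Convergence for Smooth Networks

When $\sigma$ is differentiable, the NCF at $\bar w$ is
$$\mathcal N(u)=\sum_{l=2}^D\sum_{i=1}^n\lambda_{l,i}^\top\phi_{l,i}(u).\tag{1}$$
Here the backpropagated residuals are
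$$\lambda_{D,i}=\bar y_i,\qquad\lambda_{l,i}=\operatorname{diag}(\sigma'(h_{l,i}))\bar N_{l+1}^\top\lambda_{l+1,i}.\tag{2}$$
The function $\mathcal N$ is homogeneous of degree $L=p+1$. The solution of $\dot u=\nabla\mathcal N(u)$, $u(0)=z$, either tends to zero or converges in direction to a non-negative KKT point of $\mathcal N$ on the sphere (Kumar and Haupt, 2024, 2025a).

The main theorem of Kumar and Haupt (2025c) transfers this dichotomy, up to an error $\epsilon$, to $w_z/\delta$ at a time $T_\epsilon/\delta^{L-2}$. Until then, $w_z=O(\delta)$ and $w_n-\bar w_n=O(\delta^{\beta_1})$ for some $\beta_1>0$. Besides Assumption 1, it requires a smooth expansion of the output in $w_z$, and the inequality
$$\|\nabla\widetilde{\mathcal L}(w_n)\|\ge c\,\big(\widetilde{\mathcal L}(w_n)-\widetilde{\mathcal L}(\bar w_n)\big)^\rho\quad\text{near }\bar w_n,\tag{3}$$
with $c>0$ and $\rho<L/(2L-2)$.

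### 2.2 Gradient Flow for ReLU-Type Networks

Let $p=1$. A *pattern* $\theta$ assigns a slope in $\{1,\alpha\}$ to each pair of a hidden neuron and a sample. Replacing each $\sigma$ by multiplication by its slope gives a polynomial loss $\mathcal L_\theta$.

The pattern is *admissible* at $w$ if every preactivation $h$ of the network, multiplied by its slope, equals $\sigma(h)$. Let $\Theta(w)$ be the set of admissible patterns. Admissibility is a closed condition on $w$, and it implies $\mathcal L_\theta(w)=\mathcal L(w)$.

A gradient flow trajectory is a locally absolutely continuous solution of
$$\dot w\in\mathcal F(w):=-\operatorname{conv}\{\nabla\mathcal L_\theta(w):\theta\in\Theta(w)\}.$$
This is the convexified backpropagation field (Bolte and Pauwels, 2021).

Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applied in weight space, with Theorem 2.5.1 of Clarke (1983), this shows that $-\mathcal F$ contains the Clarke subdifferential of $\mathcal L$. Our results therefore cover every Clarke trajectory. Applied in time, it gives
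$$\tfrac{d}{dt}\mathcal L(w)=-\|\dot w\|^2.\tag{4}$$
Trajectories exist because $\mathcal F$ is upper semicontinuous with compact convex values. By (4) they extend to all $t\ge0$. They need not be unique.

## 3. Gradient Flow Dynamics Near Saddle Points

Except in Theorem 6 and its proof, we take $p=1$ from now on.

### 3.1 An Informal Analysis

Consider a three-layer ReLU network with one active neuron in each hidden layer. Add one dormant neuron to the first layer, with incoming weights $a$ and outgoing weight $b$. For $Y>4$, take
$$x_1=(1,2),\quad x_2=(1,-2),\quad x_3=(0,1),\quad y=(2,0,-Y),\quad \bar N_1=(1,0),\quad\bar N_2=\bar N_3=1.\tag{5}$$
Then $\bar y=(1,-1,-Y)$, and the third sample lies on a kink.

Suppose $b<0$ and the dormant neuron fires on $x_1$ and $x_3$ only. If $N_1=(1,q)$, the change in loss is, to leading order,
$$-b\,a^\top x_1-4q+Y\sigma(q+ba_2).$$
Freezing the active weights at $q=0$ leaves $-b\,a^\top x_1$. However, $q$ moves at a speed of order one toward the displaced kink $q=-ba_2$. There the change in loss is $-b\,a^\top x_2$. We should therefore expect the dormant neuron to maximize $b\,a^\top x_2$.

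The same function results from (1) if the third sample is given slope $4/Y$. This is exactly the slope that makes the gradient of the narrow network vanish. The next subsection makes this heuristic rigorous at an arbitrary saddle point, where such slopes need not be unique.

### 3.2 Main Results

Write $\xi=(v,u)=w-\bar w$ and $f(\xi)=\mathcal L(\bar w+\xi)-\mathcal L(\bar w)$. For $\theta\in\Theta(\bar w)$, let $\theta^n_{l,i}$ and $\theta^z_{l,i}$ be its active and dormant slopes. Define $\lambda_{l,i}(\theta)$ by (2), with $\theta^n_{l,i}$ in place of $\sigma'(h_{l,i})$, and set
$$\mathcal N_\theta(u)=\sum_{l=2}^D\sum_{i=1}^n\lambda_{l,i}(\theta)^\top B_l\operatorname{diag}(\theta^z_{l-1,i})A_{l-1}g_{l-2,i},$$
$$c_\theta=\nabla\mathcal L_\theta(\bar w),\qquad Q_\theta(\xi)=\mathcal N_\theta(u)-\tfrac12v^\top\nabla^2_{w_n}\mathcal L_\theta(\bar w)\,v.$$

**Lemma 1.** *Under Assumption 1 there are $r_0,K_0>0$ such that, for $\|\xi\|\le r_0$, we have $\Theta(\bar w+\xi)\subset\Theta(\bar w)$ and $f(\xi)\ge-K_0\|u\|^2$. For every $\theta\in\Theta(\bar w+\xi)$,*
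$$f(\xi)=c_\theta^\top\xi-Q_\theta(\xi)+O(\|\xi\|^3),\qquad\nabla\mathcal L_\theta(\bar w+\xi)=c_\theta-\nabla Q_\theta(\xi)+O(\|\xi\|^2),$$
*and $\|\nabla_{w_z}\mathcal L_\theta(\bar w+\xi)\|\le K\|u\|$. The $w_z$-component of $c_\theta$ is zero, and its $N_l$-component is $-\sum_i\lambda_{l,i}(\theta)g_{l-1,i}^\top$.*

For a probability vector $\mu$ on patterns, let $c_\mu$, $Q_\mu$, $\mathcal N_\mu$ and $\lambda_{l,i}(\mu)$ denote the corresponding averages.

**Definition 2.** For $S\subset\Theta(\bar w)$, let $V_S=\operatorname{span}\{c_\theta:\theta\in S\}$. A *multiplier* on $S$ is a probability vector $\mu$ on $S$ with $c_\mu=0$. The multipliers on $S$ form a polytope $\mathcal M_S$.

The set $S$ is *realizable along* $\xi$ if $S\subset\Theta(\bar w+\delta_k\xi_k)$ for some $\delta_k\downarrow0$ and $\xi_k\to\xi$. Let $\mathcal M(\xi)$ be the union of $\mathcal M_S$ over these sets.

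A unit vector $\xi_*$ is a *KKT point with value $\kappa$* if, for some $S$ realizable along $\xi_*$ and some $\mu\in\mathcal M_S$,
$$\xi_*\perp V_S,\qquad Q_\nu(\xi_*)=\kappa\ \text{ for all }\nu\in\mathcal M_S,\qquad\nabla Q_\mu(\xi_*)-2\kappa\xi_*\in V_S.\tag{6}$$

These are the KKT conditions for maximizing $\min_{\nu\in\mathcal M_S}Q_\nu$ over unit vectors orthogonal to $V_S$, at a point where all the $Q_\nu$ agree. The $u$-component of the last condition reads $\nabla\mathcal N_\mu(u_*)=2\kappa u_*$.

**Theorem 3.** *Let $p=1$ and let Assumption 1 hold. The depth, widths, data and $\alpha$ are arbitrary.*

*(a) There is $K$ such that, for every $T$ and all sufficiently small $\delta$, every $\delta$-trajectory satisfies*
$$\|w(t)-\bar w\|\le2\delta e^{Kt}\quad\text{and}\quad\|w_z(t)\|\ge\delta e^{-Kt}\qquad\text{for }t\in[0,T].$$

*(b) Every sequence of $\delta_k$-trajectories with $\delta_k\to0$ has a subsequence along which $(w-\bar w)/\delta_k$ converges to a* limit path *$(v,u)$. The convergence is locally uniform on $(0,\infty)$ for $v$ and on $[0,\infty)$ for $u$. Every limit path satisfies*
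$$\dot u\in\operatorname{conv}\{\nabla\mathcal N_\mu(u):\mu\in\mathcal M(v,u)\},\qquad u(0)=z.\tag{7}$$

*(c) For every limit path there are $\eta>0$ and a KKT point $\xi_*=(v_*,u_*)$, with value $\kappa$, such that*
$$e^{-2\kappa t}(v(t),u(t))\to\eta\,\xi_*\qquad\text{as }t\to\infty.$$
*Either $u(t)\to0$, or $\kappa\ge0$, $\inf_t\|u(t)\|>0$ and*
$$\frac{u(t)}{\|u(t)\|}\to z_*:=\frac{u_*}{\|u_*\|},\qquad\nabla\mathcal N_\mu(z_*)=2\kappa z_*\ \text{ for some }\mu\in\mathcal M(\xi_*).$$

Thus $z_*$ is a non-negative KKT point of the NCF formed with a multiplier. Subsequences appear because trajectories may branch. The next corollary states the result for small positive $\delta$.

**Corollary 4.** *For every $\epsilon>0$ there is $T_\epsilon$ with the following property. For all sufficiently small $\delta$, every $\delta$-trajectory has a time $t\le T_\epsilon$ at which*
$$\|w_z(t)\|\le\epsilon\delta\qquad\text{or}\qquad\frac{z_*^\top w_z(t)}{\|w_z(t)\|}\ge1-\epsilon,$$
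*where $z_*$ is a limiting direction from Theorem 3(c).*

*If all limit paths have the same component $u$, one can take $t=T_\epsilon$. The first alternative then holds if $u(t)\to0$. Otherwise the second holds, with $\|w_z(T_\epsilon)\|\ge\eta_1\delta$ for some $\eta_1>0$ independent of $\epsilon$ and $\delta$.*

The proof of Theorem 3 has two main steps. First, although $f$ is not homogeneous, it satisfies Euler's identity of degree two up to an error controlled by the speed of the flow. This makes $-f(\xi)/\|\xi\|^2$ almost increasing. Second, we apply Łojasiewicz's inequality to $Q_\nu(\xi)/\|\xi\|^2$, treating the multiplier $\nu$ as a variable. The middle condition in (6) is precisely stationarity in $\nu$. The details are in Appendix B.

We next give two cases in which (7) reduces to the gradient flow of one explicit function.

**Case I (independent kinks).** For each active neuron in a layer $l$ with $2\le l\le D-1$, the vectors $g_{l-1,i}$ of the samples on its kink are linearly independent. This includes all two-layer networks and all saddle points without kinks. Define $\mathcal N$ by (1), where $\lambda_{D,i}=\bar y_i$ and, for $2\le l\le D-1$,
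$$\lambda_{l,i}[j]=\sigma'(h_{l,i}[j])\,(\bar N_{l+1}^\top\lambda_{l+1,i})[j]\ \text{ if }h_{l,i}[j]\ne0,\qquad\sum_i\lambda_{l,i}g_{l-1,i}^\top=0.\tag{8}$$

**Case II (one active ReLU per layer).** We have $\alpha=0$, each hidden layer has one active neuron, and $\mathcal H(X;\bar w)\neq0$. The inputs with $\bar N_1x_i=0$ are linearly independent, which is automatic for data in general position. Put
$$\pi_l=\prod_{k=l+1}^{D-1}\bar N_k,\qquad s_{m,i}(u)=\sum_{l=m}^{D-1}\pi_l\,\phi_{l,i}(u)\quad(2\le m\le D).$$
Choose $\vartheta_i\in[0,1]$ with $\sum_i\vartheta_i\bar y_ix_i=0$, where $\vartheta_i=1$ if $\bar N_1x_i>0$ and $\vartheta_i=0$ if $\bar N_1x_i<0$. Define
$$\mathcal N(u)=\sum_i\bar y_i\Big(\phi_{D,i}(u)+\bar N_D\Big[\vartheta_is_{2,i}(u)+(1-\vartheta_i)\max_{2\le m\le D}s_{m,i}(u)\Big]\Big).\tag{9}$$

In both cases, $\partial\mathcal N(u)$ denotes the convex hull of the term-by-term derivatives of $\mathcal N$. Either slope may be used where the argument of $\sigma$ is zero, and any maximizing entry may be used in a maximum.

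In Case I we enlarge this set in one situation. Suppose a row $a^\top$ of $A_l$ satisfies $a^\top g_{l-1,i}=0$, and sample $i$ also lies on an active kink in a later layer. Then any multiple of $g_{l-1,i}$ may be added to the $a$-component. This is the Lagrange term of the constraint $a^\top g_{l-1,i}=0$.

**Theorem 5.** *Let Assumption 1 hold. In Cases I and II, the function $\mathcal N$ is well defined, and*
$$\mathcal N_\mu(u)=\mathcal N(u)\quad\text{and}\quad\nabla\mathcal N_\mu(u)\in\partial\mathcal N(u)\qquad\text{for all }\mu\in\mathcal M(v,u),\tag{10}$$
$$f(\xi)\ge-\mathcal N(u)-K\|\xi\|^3\qquad\text{for small }\xi=(v,u).\tag{11}$$
*Hence every limit path satisfies $\dot u\in\partial\mathcal N(u)$. Every limiting direction satisfies $\mathcal N(z_*)=\kappa\ge0$ and $2\kappa z_*\in\partial\mathcal N(z_*)$. If $\kappa>0$, then $\xi_*=(0,z_*)$.*

For smooth networks, the bound on the exponent in (3) is unnecessary.

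**Theorem 6.** *Let $\mathcal L$ be any $C^1$ loss satisfying Assumption 1, and let (3) hold with some $\rho\in(0,1)$. Let $\mathcal N$ be homogeneous of degree $L\ge2$ with locally Lipschitz gradient. Suppose that, as $w\to\bar w$,*
$$\nabla_{w_n}\mathcal L(w)=\nabla\widetilde{\mathcal L}(w_n)+O(\|w_z\|^L),\qquad\nabla_{w_z}\mathcal L(w)=-\nabla\mathcal N(w_z)+o(\|w_z\|^{L-1}).\tag{12}$$
*If $\dot u=\nabla\mathcal N(u)$ on $[0,T]$ and $u(0)=z$, then, uniformly for $t\in[0,T]$ as $\delta\to0$,*
$$\|w_n(t/\delta^{L-2})-\bar w_n\|=O(\delta^{1-\rho}),\qquad w_z(t/\delta^{L-2})/\delta\to u(t).$$
*For feed-forward networks with $p\ge2$ and any $\alpha$, Assumption 1 implies all these hypotheses, with $L=p+1$ and $\mathcal N$ given by (1) and (2).*

The expansion assumed by Kumar and Haupt (2025c), taken locally uniformly in $w_n$ as in their proof, implies (12). Theorem 6 and the dichotomy of Section 2.1 therefore give their conclusions for every exponent $\rho<1$.

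### 3.3 Additional Discussion

**The multipliers are necessary.** We return to the example of Section 3.1.

**Proposition 7.** *The point (5) satisfies Assumption 1. Let $z_*=(a,b)=(-x_2/\sqrt{10},-1/\sqrt2)$. For all unit vectors $z$ near $z_*$, every limit path has limiting direction $z_*$ and $\kappa=\sqrt5/2$. Nevertheless,*
$$\mathcal L(\bar w_n,\delta z_*)-\mathcal L(\bar w)=\tfrac{3}{\sqrt{20}}\,\delta^2+O(\delta^4).$$
*Moreover, if (1) and (2) are evaluated with a convention $\sigma'(0)=s$, then $z_*$ is a KKT point only when $s=4/Y$.*

So the NCF obtained by freezing the active weights is negative in the direction along which the small weights grow. Since $Y>4$ is arbitrary, no fixed value of $\sigma'(0)$ repairs the smooth formula.

**Proportionality of weights.** Each $\mathcal N_\mu$ is a sum of bilinear forms, one in the weights $(a,b)$ of each dormant neuron, and it does not involve the blocks $C_l$. Suppose $\nabla\mathcal N_\mu(z_*)=2\kappa z_*$ with $\kappa>0$. Then $C_l=0$. Also, $2\kappa\|a\|^2$ and $2\kappa\|b\|^2$ both equal the value of that neuron's form, so $\|a\|=\|b\|$. The proportionality found by Kumar and Haupt (2025c) thus holds for every positive limiting direction in Theorem 3.

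## 4. Gradient Flow Dynamics Beyond Saddle Points

Theorem 3 describes the flow at distance $O(\delta)$ from $\bar w$. We now follow it to a fixed distance. Write $r=\|w-\bar w\|$ and $\omega=(w-\bar w)/r$.

**Theorem 8.** *In the setting of Theorem 3, let a sequence of $\delta_k$-trajectories converge to a limit path with $\kappa>0$. Let $\tau_k(R)$ be the first time at which $r=R$.*

*(a) For every sufficiently small $R$,*
$$\tau_k(R)\le(1+o(1))\frac{\ln(1/\delta_k)}{2\kappa},$$
*and for large $k$ the loss at that time is at most $\mathcal L(\bar w)-\kappa R^2/2$. For each $\epsilon>0$, the set of $t\le\tau_k(R)$ at which $\omega(t)$ is not within $\epsilon$ of a positive KKT point has bounded measure as $k\to\infty$.*

*(b) Suppose Case I or II holds and $z_*$ is a local maximizer of $\mathcal N$ on the sphere, not necessarily strict. For every $\epsilon>0$ there are $T,R>0$ such that, for large $k$,*
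$$\|\omega(t)-(0,z_*)\|\le\epsilon\ \text{ on }[T,\tau_k(R)],\qquad\tau_k(R)=\frac{\ln(1/\delta_k)}{2\kappa}+O(1).$$

*(c) Suppose Case I holds, with $z_*$ and $R$ as in (b). Let $\zeta$ collect the incoming and outgoing weights of a dormant neuron whose weights vanish in $z_*$. Then, for every fixed $T'$,*
$$\sup_{t\le\tau_k(R)+T'}\|\zeta(t)\|\to0\qquad\text{as }k\to\infty.$$

Kumar and Haupt (2025c) observed numerically that neurons left inactive by the alignment stay inactive after the escape. Part (c) proves this under the stated conditions. The proof is in Appendix C.

## 5. Conclusion

Local minimality of the active weights is enough for directional convergence near a sparse saddle point, for every activation $\max(x,\alpha x)^p$. For ReLU-type networks, the NCF must be formed with the multipliers that make the narrow network stationary.

Some questions remain open. Outside Cases I and II, we describe the limit through a family of correlation functions and do not claim that it reduces to one. Preservation of sparsity is proved only in Case I. Finally, as in Kumar and Haupt (2025c), the flow starts near the saddle point. Connecting successive saddle points of a deep ReLU network would also require control of the direction in which the flow arrives.

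## Appendix A. Key Lemmata

The first lemma is the gradient inequality of Łojasiewicz (1963); see Bolte et al. (2007) for the semialgebraic case. The uniform form follows from the local one by a finite cover of the level set.

**Lemma 9.** *Let $\Phi$ be real-analytic, or $C^1$ and semialgebraic, near a compact subset $E$ of a Euclidean space. For every $\kappa\in\mathbb R$ there are $\rho\in[\frac12,1)$ and $K,\epsilon>0$ such that $|\Phi-\kappa|^\rho\le K\|\nabla\Phi\|$ on $E\cap\{|\Phi-\kappa|\le\epsilon\}$.*

The second is a special case of the error bound of Hoffman (1952).

**Lemma 10.** *If $\mathcal M_S\ne\emptyset$, every probability vector $\mu$ on $S$ satisfies $\operatorname{dist}(\mu,\mathcal M_S)\le K\|c_\mu\|$.*

## Appendix B. Proofs Omitted from Section 3

### B.1 Proof of Lemma 1

The inclusion of patterns holds because there are finitely many patterns and admissibility is closed.

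With slopes fixed, the output is a sum over paths from input to output. A path that avoids the dormant neurons contains no weight of $w_z$. A path through exactly one dormant neuron contains two, and every other path contains at least three. Hence $\mathcal L_\theta$ has no monomial of degree one in $w_z$, and at $w_n=\bar w_n$ its part of degree two is $-\mathcal N_\theta$. Taylor's theorem gives the expansions and the bound on $\nabla_{w_z}\mathcal L_\theta$. The chain rule gives the components of $c_\theta$.

Let $r=\|\xi\|$. Since $\sigma$ is Lipschitz, induction over layers shows that the dormant preactivations at $w=\bar w+\xi$ are $A_lg_{l-1,i}+O(r\|u\|)$. The active preactivations therefore satisfy
$$h^w_{l,i}=N_l\sigma(h^w_{l-1,i})+e_{l,i},\qquad e_{l,i}=\phi_{l,i}(u)+O(r\|u\|^2),\qquad2\le l\le D,\tag{13}$$
where $h^w_{1,i}=N_1x_i$ and $h^w_{D,i}$ is the output. Thus $\mathcal L(w)=\widetilde{\mathcal L}(w_n)+O(\|u\|^2)$. Assumption 1 now gives $f(\xi)\ge-K_0\|u\|^2$. ∎

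### B.2 Proofs of Theorem 3 and Corollary 4

For $0<r=\|\xi\|\le r_0$ and $\gamma\in\mathcal F(\bar w+\xi)$, define $\omega$, $G$, $\beta$ and $\psi$ by
$$\omega=\xi/r,\qquad G=-f(\xi)/r^2,\qquad\gamma/r=\beta\omega+\psi,\quad\psi\perp\omega.$$
Along a trajectory, $\beta=\dot r/r$ and $\psi=\dot\omega$. Lemma 1 gives
$$G\le K_0\|u\|^2/r^2\le K_0.\tag{14}$$

**Lemma 11.**

*(i) $|\beta-G|\le K$.*

*(ii) If $|G|\le M$, then $|\beta-2G|\le Kr(1+\|\psi\|)$, with $K$ depending on $M$.*

*(iii) If $r\to0$, $\psi\to0$, $\omega\to\xi_*$ and $G\to\kappa$ along a sequence, then $\xi_*$ is a KKT point with value $\kappa$.*

*(iv) For each $\kappa$ there are $\rho\in[\frac12,1)$, $\epsilon_0\in(0,1)$ and $r_1,K>0$ such that*
$$|G-\kappa|^\rho\le K(\|\psi\|+r^\rho)\qquad\text{whenever }|G-\kappa|\le\epsilon_0\text{ and }r\le r_1.$$

**Proof.** Let $S=\Theta(\bar w+\xi)$, and write $\gamma=-\sum_{\theta\in S}\mu_\theta\nabla\mathcal L_\theta(\bar w+\xi)$ for a probability vector $\mu$. There are finitely many sets $S$, so constants may be chosen uniformly in $S$. By Lemma 1,
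$$c_\theta^\top\omega/r=Q_\theta(\omega)-G+O(r)\qquad(\theta\in S),\tag{15}$$
$$\beta\omega+\psi=-c_\mu/r+\nabla Q_\mu(\omega)+O(r).\tag{16}$$
Take the inner product of (16) with $\omega$, and use the $\mu$-average of (15). This gives
$$\beta=G+Q_\mu(\omega)+O(r)=2G+c_\mu^\top\omega/r+O(r).\tag{17}$$
The first equality proves (i).

Now let $|G|\le M$, and let $P_S$ be the orthogonal projection onto $V_S$. By (15), $|c_\theta^\top\omega|\le Kr$ for all $\theta\in S$. These vectors span $V_S$, which gives the first bound below. The second follows from (16) and (i):
$$\|P_S\omega\|\le Kr,\qquad\|c_\mu\|\le Kr(1+\|\psi\|).\tag{18}$$
Since $c_\mu\in V_S$, we get $|c_\mu^\top\omega|\le Kr^2(1+\|\psi\|)$. The second equality in (17) proves (ii).

Averaging (15) against a multiplier removes its left side. Hence
$$Q_\nu(\omega)=G+O(r)\qquad\text{for all }\nu\in\mathcal M_S.\tag{19}$$

For (iii), pass to a subsequence on which $S$ is constant and $\mu$ converges. Then $S$ is realizable along $\xi_*$. By (18), $\xi_*\perp V_S$ and the limit of $\mu$ lies in $\mathcal M_S$. By (ii), $\beta\to2\kappa$. Passing to the limit in (19), and in the projection of (16) onto $V_S^\perp$, gives (6).

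For (iv), we may assume $\|\psi\|\le1$ and $|G-\kappa|\le1$. Then $\|c_\mu\|\le Kr$. If $\mathcal M_S$ were empty, $\|c_\mu\|$ would be bounded below by compactness, so this does not occur for small $r$. By Lemma 10 and (18), there are $\mu'\in\mathcal M_S$ and a unit vector $\omega'\perp V_S$ with
$$\|\mu'-\mu\|+\|\omega'-\omega\|\le Kr.$$
Consider the analytic function
$$\Phi(\xi',\nu)=Q_\nu(\xi')/\|\xi'\|^2\quad\text{on}\quad(V_S^\perp\setminus\{0\})\times\operatorname{aff}\mathcal M_S,$$
where $\operatorname{aff}$ denotes the affine hull.

By (19), the affine function $\Phi(\omega',\cdot)$ equals $G+O(r)$ throughout the fixed polytope $\mathcal M_S$. Its gradient along $\operatorname{aff}\mathcal M_S$ is therefore $O(r)$. The gradient of $\Phi$ in $\xi'$ at $(\omega',\mu')$ is the projection of $\nabla Q_{\mu'}(\omega')$ onto $V_S^\perp\cap(\omega')^\perp$. By (16), its norm is at most $\|\psi\|+Kr$.

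Apply Lemma 9 on the product of the unit sphere of $V_S^\perp$ with $\mathcal M_S$, and take the largest exponent over all $S$. For small $\epsilon_0$ and $r_1$,
$$|G-\kappa|^\rho\le|\Phi(\omega',\mu')-\kappa|^\rho+Kr^\rho\le K(\|\psi\|+r^\rho).\qquad∎$$

**Lemma 12.** *Along a trajectory, while $0<r\le r_0$ and $|G|\le M$,*
$$\dot G\ge\tfrac12\|\dot\omega\|^2-Kr,\tag{20}$$
*with $K$ depending on $M$. Fix $\kappa$, and take $\rho,\epsilon_0,r_1$ from Lemma 11(iv). Suppose $|G-\kappa|\le\epsilon\le\epsilon_0$ and $0<r\le r_1$ on $[t_1,t_2]$. With $I(t)=\int_{t_1}^tr$,*
$$\int_{t_1}^{t_2}\big(\|\dot\omega\|+|G-\kappa|\big)\,dt\le K\big(\epsilon+I(t_2)\big)^{1-\rho}+K\int_{t_1}^{t_2}(r+I)^\rho\,dt.\tag{21}$$
*Here $K$ does not depend on $\epsilon$, $t_1$ or $t_2$.*

**Proof.** By (4), $\dot G=\|\dot\omega\|^2+\beta(\beta-2G)$. Lemma 11(i) and (ii) bound the last term in absolute value by $Kr(1+\|\dot\omega\|)$. Young's inequality gives (20).

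Set $U=G-\kappa+KI$, with $K$ from (20). Then $\dot U\ge\frac12\|\dot\omega\|^2$, and Lemma 11(iv) gives
$$|U|^\rho\le K\big(\|\dot\omega\|+(r+I)^\rho\big).$$
Almost everywhere on $\{U=0\}$ we have $\dot U=0$, and hence $\dot\omega=0$. Elsewhere, either $\|\dot\omega\|\le(r+I)^\rho$, or
$$\|\dot\omega\|\le2\dot U/\|\dot\omega\|\le K\dot U\,|U|^{-\rho}.$$
Since $U$ is nondecreasing and $|U|\le\epsilon+KI(t_2)$, the integral of the last expression is at most $K(\epsilon+I(t_2))^{1-\rho}$. This bounds $\int\|\dot\omega\|$. Finally, $|G-\kappa|\le|G-\kappa|^\rho\le K(\|\dot\omega\|+r^\rho)$, which completes (21). ∎

**Proof of Theorem 3(a).** While $r\le r_0$, Lemma 1 gives $\|\dot w_z\|\le K\|w_z\|$. This yields the lower bound, and in particular $r>0$. Lemma 11(i) and (14) give $\dot r\le Kr$, which yields the upper bound. For small $\delta$, that bound keeps $r<r_0$ on $[0,T]$.

**Proof of Theorem 3(b).** Write $f(t)$ for the value of $f$ along the trajectory. Lemma 11(i) gives $\frac12\frac d{dt}r^2\le-f+Kr^2$. Since $f$ is nonincreasing, integration yields
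$$f(t_0)\le K\delta^2/t_0\qquad(0<t_0\le1).\tag{22}$$
Also $f(T)\ge-K_0r(T)^2$. By (4) and (a), the functions $\dot w/\delta$ are bounded in $L^2(t_0,T)$, and the functions $\dot w_z/\delta$ are uniformly bounded on $[0,T]$. The Arzelà–Ascoli theorem and a diagonal argument give the subsequence.

To prove (7), note that $\int_0^T\|\dot w\|^2=f(0)-f(T)=O(\delta)$. Along a further subsequence, $\dot w^k(t)\to0$ for almost every $t>0$. Fix such a time, at which all the trajectories satisfy the inclusion.

Every subsequence has a further one on which $S=\Theta(w^k(t))$ is constant and the probability vectors representing $\dot w^k(t)$ converge to some $\mu$. By Lemma 1, $c_\mu=0$ and $\dot w_z^k(t)/\delta_k\to\nabla\mathcal N_\mu(u(t))$. Moreover, $S$ is realizable along $(v(t),u(t))$. Hence the distance from $\dot w_z^k(t)/\delta_k$ to the compact convex set in (7) tends to zero. These derivatives converge weakly to $\dot u$ in $L^2(0,T)$, so Mazur's lemma gives (7).

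**Proof of Theorem 3(c).** Let $\xi=(v,u)$ be the limit path and $\omega_\infty=\xi/\|\xi\|$. Use the subscript $k$ for the approximating trajectories.

By (22) and (a), $G_k(1)\ge1-M$ for some $M\ge K_0$. Then (14) and (20) give $|G_k|\le M$ on each fixed interval $[1,T]$, for large $k$. On that interval $G_k$ is nondecreasing up to an error $O(\delta_k)$, and $\int\|\dot\omega_k\|^2$ is bounded. By Helly's theorem, a subsequence of $G_k$ converges pointwise on $[1,\infty)$ to a nondecreasing function $G_\infty\le K_0$. Let $\kappa=\lim_{t\to\infty}G_\infty(t)$.

Suppose $\kappa-G_\infty(t_1)<\epsilon\le\epsilon_0$, and fix $t_2>t_1$. For large $k$ we have $|G_k-\kappa|\le\epsilon$ on $[t_1,t_2]$. Letting $k\to\infty$ in (21) gives
$$\|\omega_\infty(t_2)-\omega_\infty(t_1)\|+\int_{t_1}^{t_2}(\kappa-G_\infty)\,dt\le K\epsilon^{1-\rho}.$$
Thus $\omega_\infty(t)$ converges to some $\xi_*$, and $\kappa-G_\infty$ is integrable on $[1,\infty)$. Integrating Lemma 11(ii) and letting $k\to\infty$ gives
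$$\ln\|\xi(t)\|=\ln\|\xi(1)\|+2\int_1^tG_\infty.\tag{23}$$
Hence $e^{-2\kappa t}\xi(t)\to\eta\xi_*$ with $\eta>0$.

Next, (20) gives
$$\limsup_{k\to\infty}\int_j^{j+1}\|\dot\omega_k\|^2\le2\big(G_\infty(j+1)-G_\infty(j)\big),$$
and the right side tends to zero as $j\to\infty$. We can therefore choose indices $k_j$ and times $t_j\in[j,j+1]$ at which $r\to0$, $\dot\omega\to0$, $\omega\to\xi_*$ and $G\to\kappa$. By Lemma 11(iii), $\xi_*$ is a KKT point with value $\kappa$. Along the same sequence, (14) gives $\kappa\le K_0\|u_*\|^2$.

If $\kappa<0$, then $u(t)\to0$. If $u_*=0$, then $\kappa\le0$, and again $u(t)\to0$. In the remaining case, $\kappa\ge0$ and $u_*\neq0$. Then $u/\|u\|\to z_*$, and with (a) we get $\inf_t\|u(t)\|>0$. The equation for $z_*$ is the $u$-component of (6). ∎

**Proof of Corollary 4.** Suppose the first claim fails for some $\epsilon$. Then there are $\delta_k$-trajectories, with $\delta_k<1/k$, that satisfy neither alternative on $[0,k]$. Extract a limit path. By Theorem 3(c), it satisfies one alternative strictly at some finite time. So do the approximating trajectories for large $k$, which is a contradiction.

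If $u$ is unique, Theorem 3(b) shows that $w_z/\delta\to u$ on bounded intervals, uniformly over all $\delta$-trajectories. Choose $T_\epsilon$ using Theorem 3(c), and take $\eta_1=\frac12\inf_t\|u(t)\|$. ∎

### B.3 Proof of Theorem 5

A multiplier on $\Theta(\bar w)$ exists, because the Clarke subdifferential of $\widetilde{\mathcal L}$ contains zero at a local minimum.

Let $S$ be realizable along $(v,u)$. Along the realizing sequence, the dormant preactivations divided by $\delta_k$ tend to $A_lg_{l-1,i}$. Admissibility passes to the limit, so
$$\operatorname{diag}(\theta^z_{l,i})A_lg_{l-1,i}=\sigma(A_lg_{l-1,i}),\qquad\mathcal N_\theta(u)=\sum_{l,i}\lambda_{l,i}(\theta)^\top\phi_{l,i}(u)\qquad(\theta\in S).\tag{24}$$

To prove (11), it suffices to find $w_n'=w_n+O(r^2)$ such that $d=\mathcal H(X;w)-\mathcal H(X;w_n',0)$ satisfies
$$d=O(r^2),\qquad\bar y^\top d=\mathcal N(u)+O(r^3).\tag{25}$$
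Indeed, then $\mathcal L(w)=\widetilde{\mathcal L}(w_n')-\bar y^\top d+O(r^3)$, and $\widetilde{\mathcal L}(w_n')\ge\mathcal L(\bar w)$.

**Case I.** For any multiplier $\mu$, the vectors $\lambda_{l,i}(\mu)$ solve (8), by Lemma 1. The solution is unique by downward induction on $l$. The first equation determines the entries away from kinks, and linear independence determines the remaining entries from the second equation. With (24), this gives $\mathcal N_\mu(u)=\mathcal N(u)$.

For dormant neuron $j$ of layer $l$, with weights $(a,b)$,
$$\nabla_b\mathcal N_\mu=\sum_i\sigma(a^\top g_{l-1,i})\lambda_{l+1,i},\qquad\nabla_a\mathcal N_\mu=\sum_i\mathbb E_\mu\big[\theta^z_{l,i}[j]\;b^\top\lambda_{l+1,i}(\theta)\big]g_{l-1,i}.$$
If $a^\top g_{l-1,i}\ne0$, the slope is constant on $S$ by (24). If sample $i$ lies on no later kink, $\lambda_{l+1,i}(\theta)$ is constant. In either case the expectation factors. The remaining terms are covered by the enlargement of $\partial\mathcal N$. This proves (10).

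For (25), keep $N_1'=N_1$ and $N_D'=N_D$. For $l=2,\dots,D-1$ in turn, choose $N_l'=N_l+O(r^2)$ so that the preactivations $h'_{l,i}$ of the narrow network agree with $h^w_{l,i}$ in every entry where $h_{l,i}$ vanishes. This is possible row by row. The required corrections are $O(r^2)$ by (13) and induction, and the relevant features remain uniformly independent near $\bar w$.

The differences $d_{l,i}=h^w_{l,i}-h'_{l,i}$ are $O(r^2)$. They vanish at kinks and for $l=1$. By (13),
$$d_{l,i}=\bar N_l\operatorname{diag}(\sigma'(h_{l-1,i}))\,d_{l-1,i}+(N_l-N_l')g_{l-1,i}+\phi_{l,i}(u)+O(r^3),$$
where the value of $\sigma'(0)$ is irrelevant. Take the inner product with $\lambda_{l,i}$ and sum over $i$. By (8), the second term disappears. The first becomes $\sum_i\lambda_{l-1,i}^\top d_{l-1,i}$, or zero if $l=2$. Summing over $l$ gives (25).

**Case II.** Since the output is nonzero, $\bar N_2,\dots,\bar N_{D-1}>0$ and $\bar N_D\ne0$. Define $\pi^w_l$ and $s^w_{m,i}$ like $\pi_l$ and $s_{m,i}$, with $N_k$ and $e_{l,i}$ in place of $\bar N_k$ and $\phi_{l,i}$. Put $s^w_{1,i}=s^w_{2,i}+\pi_1^wN_1x_i$. Iterating (13) gives
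$$\sigma(h^w_{D-1,i})=\max_{1\le m\le D}s^w_{m,i}.\tag{26}$$

Let $m_i(\theta)\in[D]$ be the least $m$ such that the active slopes of sample $i$ equal one in layers $m,\dots,D-1$. Then
$$\lambda_{l,i}(\theta)=\bar y_i\bar N_D\pi_l\,\mathbf 1\{l\ge m_i(\theta)\}\qquad(l\le D-1).$$
For a multiplier $\mu$, set $\vartheta_i=\mu\{m_i=1\}$. These numbers have the prescribed values when $\bar N_1x_i\neq0$. The $N_1$-component of $c_\mu=0$ gives $\sum_i\vartheta_i\bar y_ix_i=0$. By linear independence the products $\vartheta_i\bar y_i$ are unique, so (9) is well defined.

If $\theta$ is admissible at $w$, then $m_i(\theta)$ attains the maximum in (26). Let $\theta\in S$ with $m_i(\theta)\ge2$. Dividing by $\delta_k^2$ along the realizing sequence shows that $m_i(\theta)$ maximizes $s_{m,i}(u)$ over $2\le m\le D$. The contribution of sample $i$ to $\mathcal N_\theta$ is
$$\bar y_i\big(\phi_{D,i}+\bar N_D\,s_{\max(m_i(\theta),2),\,i}\big),$$
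with the dormant slopes fixed as in (24). Averaging this expression and its gradient separately over $\{m_i=1\}$ and $\{m_i\ge2\}$ proves (10).

For (25), let $M_i=\max_{m\ge2}s^w_{m,i}$. Change only $N_1$, and put $t_i=\pi_1^w(N_1'-N_1)x_i$. By linear independence, we can choose $N_1'=N_1+O(r^2)$ so that $t_i=s^w_{2,i}-M_i$ whenever $\bar N_1x_i=0$.

By (26), the difference $\sigma(h^w_{D-1,i})-\pi_1^w\sigma(N_1'x_i)$ equals $s^w_{2,i}-t_i$ if $\bar N_1x_i>0$. It equals $M_i$ if $\bar N_1x_i<0$, and it equals both numbers if $\bar N_1x_i=0$. In every case,
$$d_i=e_{D,i}+N_D\big[\vartheta_i(s^w_{2,i}-t_i)+(1-\vartheta_i)M_i\big].$$
Since $\sum_i\vartheta_i\bar y_it_i=0$, equation (25) follows from (13).

**Consequences.** The statements about $\dot u$ and $z_*$ follow from (10), Theorem 3 and Euler's identity for $\mathcal N_\mu$. Apply (11) along the sequence $(k_j,t_j)$ from the proof of Theorem 3(c). It gives
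$$\kappa\le\mathcal N(u_*)=\mathcal N_\mu(u_*)=\kappa\|u_*\|^2.$$
If $\kappa>0$, this forces $\|u_*\|=1$. ∎

### B.4 Proof of Theorem 6

Fix a small closed ball around $\bar w_n$ on which (3) holds and $E:=\widetilde{\mathcal L}(w_n)-\widetilde{\mathcal L}(\bar w_n)\ge0$. Let $t^*\le T\delta^{2-L}$ be the largest time up to which $w_n$ stays in this ball and $\|w_z\|\le\delta(1+\max_{[0,T]}\|u\|)$. On $[0,t^*]$,
$$\dot w_n=-\nabla\widetilde{\mathcal L}(w_n)+q,\qquad\|q\|\le K\delta^L.$$
Let $t_1$ be the first time at which $E\le\delta^L$, or $t^*$ if there is none.

Before $t_1$, we have $\|\nabla\widetilde{\mathcal L}\|\ge c\delta^{L\rho}\ge2\|q\|$ for small $\delta$. Hence
$$-\dot E\ge\tfrac12\|\nabla\widetilde{\mathcal L}\|^2\ge\tfrac c3E^\rho\|\dot w_n\|.$$
The length of the path of $w_n$ on $[0,t_1]$ is therefore at most $KE(0)^{1-\rho}=O(\delta^{1-\rho})$.

After $t_1$, expanding $\|q\|^2=\|\dot w_n+\nabla\widetilde{\mathcal L}\|^2$ gives $\|\dot w_n\|^2\le\|q\|^2-2\dot E$. Thus
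$$\int_{t_1}^{t^*}\|\dot w_n\|^2\le KT\delta^{L+2}+2\delta^L.$$
By the Cauchy–Schwarz inequality, the length on $[t_1,t^*]$ is $O\big((\delta^{2-L}\delta^L)^{1/2}\big)=O(\delta)$.

Consequently $w_n-\bar w_n=O(\delta^{1-\rho})$ on $[0,t^*]$. By (12), the function $u_\delta(t)=w_z(t\delta^{2-L})/\delta$ solves $\dot u_\delta=\nabla\mathcal N(u_\delta)+o(1)$ on the corresponding interval. Grönwall's inequality gives $u_\delta-u\to0$ uniformly there. Neither constraint defining $t^*$ is reached for small $\delta$, so $t^*=T\delta^{2-L}$.

Now consider a feed-forward network with $p\ge2$. Its loss is $C^1$ and semialgebraic, so Lemma 9 gives (3). The derivative $\sigma'$ is locally Lipschitz and $(p-1)$-homogeneous. Let $s=\|w_z\|$ and $w\to\bar w$.

By forward induction, the dormant preactivations are $A_lg_{l-1,i}+o(s)$, and the active ones differ from those at $(w_n,0)$ by $O(s^{p+1})$. By backward induction, the backpropagated residuals at dormant neurons are
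$$\operatorname{diag}(\sigma'(A_lg_{l-1,i}))B_{l+1}^\top\lambda_{l+1,i}+o(s^p),$$
and those at active neurons differ from their values at $(w_n,0)$ by $O(s^{p+1})$. Each block of $-\nabla\mathcal L$ is a sum of outer products of these residuals with the preceding activations. Multiplying the estimates gives (12). ∎

### B.5 Proof of Proposition 7

Near $\bar w_n$, the narrow network computes $\sigma(q^\top x)$ with $q^\top=N_3N_2N_1$ close to $(1,0)$. Its loss is
$$(q_1-1)^2+(2q_2-1)^2+\tfrac12(\sigma(q_2)+Y)^2\ \ge\ 1+\tfrac12Y^2-4q_2+Y\sigma(q_2)\ \ge\ \mathcal L(\bar w).$$
This proves Assumption 1.

Case II applies with $\vartheta=(1,1,4/Y)$. Near $z_*$ we have $b<0$, $a^\top x_1>0$, $a^\top x_2<0$ and $a^\top x_3>0$. So (9) becomes
$$\mathcal N(a,b)=b\,a^\top(x_1-4x_3)=b\,a^\top x_2.$$
The Hessian of this quadratic form has simple top eigenvalue $\sqrt5$, with eigenvector $z_*$. Its gradient flow preserves a small circular cone around $z_*$ and converges in direction to $z_*$. Theorem 5 gives the first claim.

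At $(\bar w_n,\delta z_*)$, only the first output changes, by $-3\delta^2/\sqrt{20}$. This gives the stated change in loss. With the convention $\sigma'(0)=s$, formula (1) equals $b\,a^\top(x_1-sYx_3)$ near $z_*$. The KKT condition requires $x_1-sYx_3$ to be parallel to $x_2$, which means $sY=4$. ∎

## Appendix C. Proofs Omitted from Section 4

We use the notation of Appendix B.2. By (23), the limit path determines $G_\infty$ at its continuity points, so the whole sequence $G_k$ converges there.

Fix $0<\epsilon'\le\min(\epsilon_0,\kappa/2)$ and a continuity point $T>1$ with $\kappa-G_\infty(T)<\epsilon'/2$. Take $k$ large, so that $G(T)>\kappa-\epsilon'/2$. The constants $K$ below do not depend on $\epsilon'$, $T$, $R$ or $k$.

**Proof of Theorem 8(a).** Consider times $t\ge T$ up to which $G\ge\kappa/2$ and $r\le R$. Lemma 11(ii), (20) and Young's inequality give
$$\tfrac d{dt}(\ln r+G)\ge2G-Kr\ge\kappa/2\tag{27}$$
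for small $R$. Since $G$ is bounded, $r(s)\le Ke^{-\kappa(t-s)/2}r(t)$ for $T\le s\le t$. With $I(t)=\int_T^tr$, and using (20) again, we obtain
$$I(t)\le Kr(t),\qquad\int_T^t(r+I)^\rho\le KR^\rho,\qquad G(t)\ge\kappa-\tfrac{\epsilon'}2-Kr(t).\tag{28}$$
If $KR<\kappa/4$, then $G$ cannot fall to $\kappa/2$. So these bounds hold until $\tau_k(R)$, which is finite by (27). The bound on the loss follows from $G\ge\kappa/2$.

Integrating the first inequality in (27), and using (28), gives
$$(2\kappa-\epsilon')(\tau_k(R)-T)\le\ln\big(R/r(T)\big)+K.$$
We have $r(T)\ge\delta_ke^{-KT}$, and $\epsilon'$ is arbitrary. This proves the bound on $\tau_k(R)$.

Finally, (20) and (28) give
$$\int_T^{\tau_k(R)}\big(\|\dot\omega\|^2+r\big)\,dt\le K.\tag{29}$$
By Lemma 11(iii) and compactness, there is $\eta_\epsilon>0$ such that $\omega$ is within $\epsilon$ of a positive KKT point whenever $\|\dot\omega\|^2+r\le\eta_\epsilon$ and $G\in[\kappa/2,K_0]$. By (29), the exceptional times have measure at most $T+K/\eta_\epsilon$.

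**Proof of Theorem 8(b).** By Theorem 5, $\xi_*=(0,z_*)$. We may assume $\epsilon$ is so small that $\mathcal N(u)\le\kappa$ for every unit vector $(v,u)$ within $\epsilon$ of $\xi_*$. Then (11) gives $G\le\kappa+Kr$ while $\|\omega-\xi_*\|\le\epsilon$. If $KR\le\epsilon'/2$, this and (28) give $|G-\kappa|\le\epsilon'$. Up to the first time that $\omega$ leaves this neighborhood or $r$ reaches $R$, (21) and (28) yield
$$\int_T^t\big(\|\dot\omega\|+|G-\kappa|\big)\le K(\epsilon'+R)^{1-\rho}+KR^\rho.\tag{30}$$

Choose $\epsilon'$, and then $R$, so that the right side is below $\epsilon/2$. Choose $T$ so large that $\|\omega(T)-\xi_*\|<\epsilon/2$ for large $k$. Then $\omega$ cannot leave the neighborhood before $\tau_k(R)$. Integrating Lemma 11(ii), with (28) and (30), gives
$$\big|\ln r(t)-\ln r(T)-2\kappa(t-T)\big|\le K\qquad\text{on }[T,\tau_k(R)].\tag{31}$$
Since $r(T)/\delta_k$ has a positive limit, the formula for $\tau_k(R)$ follows. The same $R$ works for every sufficiently large continuity point $T$.

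**Proof of Theorem 8(c).** Let the neuron lie in layer $l$, and let $a$ and $b$ be its weights in $A_l$ and $B_{l+1}$. Its contribution to (1) is
$$P(a,b)=\sum_i\lambda_{l+1,i}^\top b\;\sigma(a^\top g_{l-1,i}).$$
The function $\mathcal N$ is additive over neurons, and this neuron vanishes in $z_*$. Local maximality therefore gives $\kappa+s^2P(a,b)\le\kappa(1+s^2\|(a,b)\|^2)$ for small $s>0$. Hence $P(a,b)\le\kappa\|(a,b)\|^2$ for all $(a,b)$.

With slopes fixed, the part of the output that involves $\zeta$ is bilinear in the incoming and outgoing weights. The neuron's activation is $\sigma(a^\top g_{l-1,i})+O(r\|\zeta\|)$. The backpropagated residuals in the next layer are $\lambda_{l+1,i}(\theta)+O(r)$ at active neurons and $O(r)$ at dormant ones. If the probability vector $\mu$ represents $\dot w$, it follows that
$$\tfrac12\tfrac d{dt}\|\zeta\|^2=2\sum_i\lambda_{l+1,i}(\mu)^\top b\;\sigma(a^\top g_{l-1,i})+O(r\|\zeta\|^2).$$

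The vectors $\lambda_{l,i}(\mu)$ satisfy the first equation of (8) exactly, and the second up to an error $\|c_\mu\|$. That linear system has a unique solution. By (18), they therefore differ from $\lambda_{l,i}$ by at most $Kr(1+\|\dot\omega\|)$. Consequently,
$$\tfrac d{dt}\|\zeta\|^2\le\big(4\kappa+Kr(1+\|\dot\omega\|)\big)\|\zeta\|^2.$$
Grönwall's inequality, with (28), (30) and (31), gives
$$\frac{\|\zeta(t)\|}{r(t)}\le K\,\frac{\|\zeta(T)\|}{r(T)}\qquad\text{on }[T,\tau_k(R)].$$
The right side tends to zero if we let $k\to\infty$ and then $T\to\infty$. Since $\zeta=O(\delta_k)$ on each fixed interval $[0,T]$, we get $\sup_{t\le\tau_k(R)}\|\zeta(t)\|\to0$.

During the next $T'$ units of time, (4) shows that $w$ moves by at most $\sqrt{T'\mathcal L(w(0))}$. On bounded sets, bilinearity gives $\|\dot\zeta\|\le K'\|\zeta\|$ for a constant $K'$. A last application of Grönwall's inequality completes the proof. ∎

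## References

- I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.
- J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17, 2007.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188, 2021.
- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
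- B. Gebken. Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods. arXiv:2410.01382, 2024.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- A. Kumar and J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. *TMLR*, 2024.
- A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025a.
- A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR*, 26, 2025b.
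- A. Kumar and J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154, 2025c.
- D. Kunin, G. L. Marchetti, F. Chen, D. Karkada, J. B. Simon, M. R. DeWeese, S. Ganguli, and N. Miolane. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.
- T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.
- H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- D. Rawal and M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
- J. Town, E. Boursier, B. Lewis, M. Englert, and R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097, 2026.
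- F. Z. Wu, B. Şimşek, and F. G. Ged. Loss landscape of shallow ReLU-like neural networks: Stationary points, saddle escape, and network embedding. *ICLR*, 2025.
- C. Yun, S. Sra, and A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. *ICLR*, 2019.
- Y. Zhang, A. Saxe, and P. E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607, 2025.
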